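\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{deff}{Definition}
\newtheorem{examp}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbb{R}_{\ge 0}}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\Pol}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eul}{\mathrm e}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\linear}{\texttt{LINEAR}\xspace}
\newcommand{\threshold}{\texttt{THRESHOLD}\xspace}
\newcommand{\bg}{\texttt{BG}\xspace}
\newcommand{\gr}{\texttt{GR}\xspace}

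\title{Submodular Maximization without an Exchange Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study submodular maximization over a $p$-system, an independence system in
which two bases of the same subset differ in size by a factor of at most $p$.
A $1$-system is a matroid, where the optimal ratio for monotone functions is
$1-1/\eul$. For every $p>1$, exchanges of bounded size need not exist, and the
best known ratio has been the $1/(p+1)<1/2$ of the greedy algorithm. We show
that this drop is not inherent. We give a deterministic algorithm with
$O(n\log n)$ queries whose ratio tends to the optimal $1-1/\eul$ as $p\to1$.
It also yields ratio $1-1/\eul-\delta$ in polynomial time, for every fixed
$\delta>0$, whenever the bases of each subset differ in size by at most a
constant. Finally, we show that the multilinear relaxation of any non-negative
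submodular function can be rounded over a $p$-system with a loss that vanishes
as $p\to1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\begin{algorithm}
\caption{\linear$(c,\I)$: The Greedy Algorithm for Linear Weights}
\label{alg:linear}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $c:W\to\mathbb R$ with $W\subseteq U$, $\I$: independence system
\STATE $X\gets\emptyset$
\FOR{$e\in W$ with $c(e)>0$, in order of non-increasing $c(e)$}
\IF{$X+e\in\I$}
\STATE $X\gets X+e$
\ENDIF
\ENDFOR
\STATE \textbf{return} $X$
\end{algorithmic}
\end{algorithm}

Submodular functions\footnote{A function $f:2^U\to\mathbb R$ is
\emph{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all
$A,B\subseteq U$. It is \emph{monotone} if $f(A)\le f(B)$ whenever
$A\subseteq B$.} model coverage, influence and diversity, and the feasible
solutions in such applications usually form an independence
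system\footnote{An \emph{independence system} on $U$ is a nonempty family of
subsets of $U$ that is closed under taking subsets.}. This leads to the
following problem: given a submodular function $f:2^U\to\reals$ and an
independence system $\I$ on $U$, find a set attaining
\[
\OPT=\max_{S\in\I}f(S).
\]
If $\I$ is a matroid and $f$ is monotone, the optimal ratio is $1-1/\eul$
\citep{CCPV11,NW78}. Matroids have two equivalent descriptions: their bases can
exchange single elements, and the bases of each subset of $U$ have equal size.
Once relaxed, these are different properties, and one may ask which of them
algorithms need.

\citet{Kuhnle19} showed that if equal size is required only of the bases of
$U$ itself, the problem is hard to approximate within a nearly linear factor,
and attributed the difficulty to the absence of an exchange property. We
consider the other relaxation, in which the bases of every subset have
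\emph{nearly} equal size, within a factor $p$. These are exactly the systems on
which the greedy algorithm (Alg.~\ref{alg:linear}) has ratio $1/p$ for all
linear objectives \citep{Jenkyns76,KH78}. For any $p>1$, inserting one element
into an independent set may force the removal of arbitrarily many others. So
pipage rounding, swap rounding and local search by swaps are unavailable, and
the known ratio for monotone $f$ falls from $1-1/\eul$ to below $1/2$ as soon
as $p$ exceeds $1$. Our results show that the condition on sizes suffices to
recover the matroid guarantee as $p\to1$.

\paragraph{Contributions}
Let $n=|U|$ and $H_m=1+\frac12+\dots+\frac1m$. We prove the following.
\begin{itemize}
\item For monotone $f$, the deterministic algorithm BlockGreedy
(Alg.~\ref{alg:bg}) has ratio $1-1/\eul-3/m$ on every $p$-system with
$p\le1+1/(9m^3H_m)$, and makes $2^{O(m)}n\log n$ queries
(Theorem~\ref{thm:bg}). Hence the ratio
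\[
1-\frac1\eul-O\left(\Big((p-1)\log\frac1{p-1}\Big)^{1/3}\right)
\]
is attainable as $p\to1$, and the limit is optimal. To our knowledge, this is
the first improvement on the greedy ratio $1/(p+1)$ for general $p$-systems at
any $p>1$.

\item Suppose that the bases of each subset differ in size by at most a
constant $\Delta$. Such a system is in general only a $(\Delta+1)$-system.
Nevertheless, for every fixed $\delta>0$, we obtain the ratio
$1-1/\eul-\delta$ for monotone $f$ in deterministic polynomial time
(Corollary~\ref{cor:additive}). This is optimal up to $\delta$.

\item For $f$ not necessarily monotone, the algorithm GreedyRounding
(Alg.~\ref{alg:gr}) turns any point $x$ in the convex hull of a $p$-system into
an independent set of expected value at least $F(x)-O((p-1)^{1/8})\,\OPT$,
where $F$ is the multilinear extension of $f$ (Theorem~\ref{thm:gr}). Thus the
integrality gap of the multilinear relaxation tends to $1$ with $p$, uniformly
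in $n$. It follows that non-monotone functions can be maximized with a ratio
that tends to $1/\eul$, where earlier ratios were at most $1/4$.
\end{itemize}
The first and third results are asymptotic in $p$. With our constants, which
are not optimized, BlockGreedy is guaranteed to beat the greedy algorithm for
$p\le1+2\cdot10^{-6}$. We do not know the best exponents of $p-1$.

\paragraph{Related work}
The ratio $1/(p+1)$ of the greedy algorithm goes back to \citet{FNW78}; a proof
for $p$-systems appears in \citet{CCPV11}, and \citet{BV14} gave a nearly
linear implementation. For integer $p$, \citet{FHK17} proved that polynomially
many queries cannot beat $1-\eul^{-1/p}$. They also observed that continuous
greedy attains this ratio on $p$-systems with a fractional solution, so the
missing ingredient is rounding. For non-monotone $f$, \citet{Cui21} obtained
ratio $(1+\sqrt p)^{-2}$, and \citet{FHK23} gave deterministic algorithms. The
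greedy ratio has been improved on classes with strong exchange properties, such
as matroid intersections \citep{LSV10,FW26,ST26} and exchange systems
\citep{FNSW11}. On a single matroid, lossless rounding is due to
\citet{CCPV11} and \citet{CVZ10}. \citet{BF24a} reached $1-1/\eul-\delta$ on
matroids deterministically, and \citet{Terao26} did so with
$2^{O(1/\delta)}n\log n$ value queries; we claim nothing new for $p=1$ in
Theorem~\ref{thm:bg}.

Our proofs use several existing ideas. The potential in Section~\ref{sec:bg} is
that of \citet{BF24a}, which builds on \citet{FW14}. Favoring the current
solution by inflating its incremental values comes from streaming algorithms
\citep{CK15,HTW20}, and the guarantee we extract from it is a blockwise form of
the \texttt{MAX-UNION} guarantee of \citet{Kuhnle19}. Lemma~\ref{lem:count} is
an approximate counting substitute for the partition theorem of \citet{GM75}.
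The sampling argument in Lemma~\ref{lem:sample} follows the analysis of
contention resolution for $p$-systems by \citet{CVZ14}. The potential in
Section~\ref{sec:gr} is modeled on those of \citet{FW14} and \citet{HM89}, and
we increase it by maximizing linear lower bounds, as in \citet{IJB13}.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:bulk} proves the
inequalities that take the place of an exchange property. We apply them to
monotone functions in Section~\ref{sec:bg}, and to rounding in
Section~\ref{sec:gr}.

\section{Preliminaries}\label{sec:prelim}

The function $f$ is accessed through a value oracle and $\I$ through a
membership oracle. Elements that belong to no independent set are discarded.
We write $X+e$ and $X-e$ for $X\cup\{e\}$ and $X\setminus\{e\}$, and
$g(A\mid B)=g(A\cup B)-g(B)$ for a set function $g$. For a vector $c$, we write
$c(X)=\sum_{e\in X}c(e)$, $c^+=\max\{c,0\}$ and $c^-=\max\{-c,0\}$. A
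\emph{basis} of $W\subseteq U$ is a maximal independent subset of $W$, and
$r(W)$ is the size of a largest one.

\begin{deff}[$p$-System]
For real $p\ge1$, an independence system is a $p$-system if
$|X_1|\le p|X_2|$ whenever $X_1,X_2$ are bases of the same set $W\subseteq U$.
\end{deff}

This is the definition of \citet{CCPV11}; \citet{Kuhnle19} imposes the
condition for $W=U$ only. A $p$-system is also a $p'$-system for all $p'\ge p$,
so under a hypothesis $p\le1+\eps$ we take $p=1+\eps$. An independent set $X$
\emph{blocks} $e$ if $X+e\notin\I$; every independent superset of $X$ then
blocks $e$ as well. By definition,
\begin{equation}\label{eq:block}
r(X\cup K)\le p|X|\qquad\text{if $X\in\I$ blocks every element of $K$.}
\end{equation}

\begin{deff}[Weighted rank]
For $c:W\to\mathbb R$, let $\hat r(c)=\int_0^\infty r(\{c>\theta\})\,d\theta$,
where $\{c>\theta\}=\{e\in W:c(e)>\theta\}$.
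\end{deff}

Clearly $\hat r(c)\ge c^+(S)$ for every independent $S\subseteq W$. One element
changes $r$ by at most $1$, so $|\hat r(c)-\hat r(c')|\le\|c-c'\|_1$. If $X$ is
returned by \linear$(c,\I)$, then $X\cap\{c>\theta\}$ is a basis of
$\{c>\theta\}$ for each $\theta\ge0$. Integrating over $\theta$ gives
\begin{equation}\label{eq:linear}
c(X)\ge\hat r(c)/p.
\end{equation}

\begin{deff}[Chain weights]
Let $g$ be submodular and let $W$ be an ordered set. The chain weights of $g$
on $W$ are $\nu(e)=g(e\mid\{e'\in W:e'\text{ precedes }e\})$.
\end{deff}

By submodularity,
\begin{equation}\label{eq:chain}
\nu(X)\le g(X)-g(\emptyset)\quad\text{for all $X\subseteq W$, with equality if
$X$ is a prefix of $W$.}
\end{equation}

\begin{deff}[Multilinear relaxation]
Let $\Pol$ be the convex hull of $\{\one_S:S\in\I\}$. For $y\in[0,1]^U$, let
$F(y)=\E f(Z)$, where $Z$ contains each $e$ independently with probability
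$y_e$. The multilinear relaxation is $\Lambda=\max_{y\in\Pol}F(y)$.
\end{deff}

We use the following standard facts \citep{CCPV11}. The polytope $\Pol$ is
down-closed. The derivative $\partial_eF(y)$ is multilinear, independent of
$y_e$, and non-increasing in $y$. Also, $F$ is concave along non-negative
directions. As $F\ge0$, it follows that for $y,z\in[0,1]^U$ and $t\in[0,1]$,
\begin{equation}\label{eq:move}
F((1-t)y+tz)\ge(1-t)F(y)\qquad\text{if $z\ge y$ or $z\le y$.}
\end{equation}
The next example shows that no $p>1$ implies bounded exchanges, and that some
loss in rounding is unavoidable.

\begin{examp}
Let $p>1$, and let $\ell$ and $p\ell$ be positive integers. Let $U$ be the
union of disjoint sets $B_1,\dots,B_N$ of size $p\ell$, where $N>\ell$. Call a
set independent if it has at most $\ell$ elements or lies inside one $B_i$.
Every basis of a set with more than $\ell$ elements has size between $\ell$ and
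$p\ell$, so this is a $p$-system. To insert an element of $B_2$ into $B_1$, one
must remove more than $(p-1)\ell$ elements. Now let $f(S)$ count the sets $B_i$
that meet $S$, and let $x=\frac1N\sum_i\one_{B_i}\in\Pol$. Then $\OPT=\ell$,
while $F(x)=N(1-(1-1/N)^{p\ell})\to p\ell$ as $N\to\infty$.
\end{examp}

\section{Exchange in Bulk on $p$-Systems}\label{sec:bulk}

In this section, we show that a $(1+\eps)$-system permits the exchange of large
blocks of elements, on average and with a small error.

The idea is as follows. Split a solution $S$ into $m$ blocks, and take chain
weights $w_j$ in an order that puts block $j$ last. By \eqref{eq:chain}, these
weights bound the loss from deleting \emph{any} subset of $S$, so we need no
control over which elements a greedy run discards. Each element is cheap in the
order that puts its own block last. The lemmas below show that the $m$ greedy
runs together gain about as much as if every element of $S$ were cheap at once.

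Throughout the section, $\I$ is a $p$-system with $p=1+\eps$, and $S\in\I$.

\begin{lemma}\label{lem:count}
Let $T_1,\dots,T_m\subseteq S$ have union $T$ and intersection $Z$. Let
$L\subseteq U\setminus S$ and $B\in\I$. There is a set $R\subseteq T$ such that
$(B\cap L)\cup(T\setminus R)\in\I$ and
\[
\sum_{j=1}^m|R\cap T_j|\le(m-1)|B\cap L|+|Z\setminus B|+(m-1)\eps|T|.
\]
\end{lemma}
\begin{proof}
Extend $B\cap(L\cup T)$ to a basis $X$ of $(B\cap L)\cup T$, and let
$R=T\setminus X$. Then $R\cap B=\emptyset$. Since $T$ is independent,
\[
|B\cap L|+|T|-|R|=|X|\ge|T|/p\ge(1-\eps)|T|,
\]
so $|R|\le|B\cap L|+\eps|T|$. An element of $R$ lies in at most $m-1$ of the
sets $T_j$, unless it belongs to $Z\setminus B$. Hence the sum is at most
$(m-1)|R|+|Z\setminus B|$.
\end{proof}

For the next two lemmas, fix $w_1,\dots,w_m:S\to\reals$, and let $w_{\min}$ and
$w_{\max}$ be their pointwise minimum and maximum. For $\theta\ge0$, we apply
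Lemma~\ref{lem:count} to the sets $T_j=\{w_j>\theta\}$. The integrals of
$|T_j|$, $|Z|$ and $|T|$ over $\theta$ are $w_j(S)$, $w_{\min}(S)$ and
$w_{\max}(S)$, respectively.

\begin{lemma}\label{lem:fixed}
Let $B\in\I$ be disjoint from $S$, and let $u:B\to\reals$. Let $c_j$ equal
$w_j$ on $S$ and $u$ on $B$. Then
\[
\sum_{j=1}^m\big(\hat r(c_j)-w_j(S)\big)\ge u(B)-w_{\min}(S)-m\eps\,w_{\max}(S).
\]
\end{lemma}
\begin{proof}
Fix $\theta\ge0$, let $L=\{u>\theta\}\subseteq B$, and take $R$ from
Lemma~\ref{lem:count}. The set $L\cup(T_j\setminus R)$ is an independent subset
of $\{c_j>\theta\}$. Therefore
\[
\sum_j\big(r(\{c_j>\theta\})-|T_j|\big)\ge m|L|-\sum_j|R\cap T_j|
\ge|L|-|Z|-m\eps|T|.
\]
Integrate over $\theta$.
\end{proof}

For rounding, the new elements are sampled from a fractional point, and need
not form an independent set.

\begin{lemma}\label{lem:sample}
Let $x\in\Pol$ and $\rho\in(0,1]$, and fix an order of $U\setminus S$. Let $Y$
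contain each $e\in U\setminus S$ independently with probability $\rho x_e$. For
each $e\in U\setminus S$, let $u(e)$ be a real number determined by the part of
$Y$ that precedes $e$. Let $c_j$ equal $w_j$ on $S$ and $u$ on $Y$. Then
\begin{multline*}
\Big(\frac1\rho+p\Big)\sum_{j=1}^m\E\big[\hat r(c_j)-w_j(S)\big]\\
\ge\sum_{e\notin S}x_e\,\E u^+(e)-\sum_{s\in S}(1-x_s)w_{\min}(s)
-(2m-1)\eps\,w_{\max}(S).
\end{multline*}
\end{lemma}
\begin{proof}
Fix $\theta\ge0$ and let $L=\{e\notin S:u(e)>\theta\}$. For each $j$, start
from $T_j$ and scan $U\setminus S$ in order, adding each element of $Y\cap L$
that is not blocked at its turn. Let $N_j$ be the set of added elements, and
let $K_j$ be the set of elements of $L$ blocked by $T_j\cup N_j$.

Consider the event that $e\in L$ and $e$ is not blocked at its turn. This event
is independent of whether $e\in Y$, and it occurs whenever
$e\in L\setminus K_j$. Hence
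\begin{equation}\label{eq:accept}
\E|N_j|\ge\rho\,\E\,x(L\setminus K_j).
\end{equation}

Next, fix the outcome of $Y$. Let $B\in\I$, and take $R$ from
Lemma~\ref{lem:count}. The set $(B\cap K_j)\cup(T_j\setminus R)$ is an
independent subset of $T_j\cup N_j\cup K_j$. By \eqref{eq:block}, its size is
at most $p|T_j|+p|N_j|$, so
\[
|B\cap K_j|\le|R\cap T_j|+\eps|T|+p|N_j|.
\]
Summing over $j$ and applying Lemma~\ref{lem:count},
\[
\sum_j|B\cap(L\setminus K_j)|\ge
|B\cap L|-|Z\setminus B|-(2m-1)\eps|T|-p\sum_j|N_j|.
\]
Both sides are affine in $\one_B$, so the inequality remains valid with
$x\in\Pol$ in place of $\one_B$. Taking expectations and using
\eqref{eq:accept}, we get
\[
\Big(\frac1\rho+p\Big)\sum_j\E|N_j|\ge
\E\,x(L)-\sum_{s\in Z}(1-x_s)-(2m-1)\eps|T|.
\]
Finally, $|N_j|\le r(\{c_j>\theta\})-|T_j|$. Integrate over $\theta$.
\end{proof}

\section{The BlockGreedy Algorithm, when $f$ is Monotone}\label{sec:bg}

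In this section, $f$ is monotone, and we present BlockGreedy (\bg,
Alg.~\ref{alg:bg}). We assume $f(\emptyset)=0$, since a ratio for
$f-f(\emptyset)$ implies the same ratio for $f$. Fix an integer $m\ge4$ and let
\[
\beta=1/m,\qquad\eps=1/(9m^3H_m).
\]

The only subroutine of \bg is the thresholded greedy algorithm of \citet{BV14}
(\threshold, Alg.~\ref{alg:thresh}). We need its guarantee in the following
form, which is proved in Appendix~\ref{apx}.

\begin{algorithm}[t]
\caption{\threshold$(h,\J)$: The Thresholded Greedy Algorithm}\label{alg:thresh}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $h:2^V\to\reals$, $\J$: independence system on $V$
\STATE $X\gets\emptyset$, $M\gets\max_{e\in V}h(\{e\})$, $\tau\gets M$
\WHILE{$M>0$ and $\tau\ge\eps M/|V|$}
\FOR{$e\in V$}
\IF{$h(e\mid X)\ge\tau$ and $X+e\in\J$}
\STATE $X\gets X+e$
\ENDIF
\ENDFOR
\STATE $\tau\gets(1-\eps)\tau$
\ENDWHILE
\STATE \textbf{return} $X$
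\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:thresh}
Let $\J$ be a $(1+\eps)$-system on $V$ that contains all singletons, with
$\eps\le1/4$. Let $h$ be monotone and submodular with $h(\emptyset)=0$, and let
$X$ be returned by \threshold$(h,\J)$. If $c$ is defined on a subset of $V$ and
satisfies $c(e)\le h(e\mid X-e)$ there, then $\hat r(c)\le(1+4\eps)h(X)$.
\end{lemma}

The algorithm gives each element of its solution a label in
$[m]=\{1,\dots,m\}$, and measures progress with the potential of \citet{BF24a}.

\begin{deff}[Labeled system and potential $\Phi$]
Let $V=U\times[m]$ and let $\pi:V\to U$ be the projection. Let $\J$ consist of
the sets $S\subseteq V$ such that $\pi$ is injective on $S$ and $\pi(S)\in\I$.
The \emph{blocks} of $S\subseteq V$ are $S_j=S\cap(U\times\{j\})$. For
$J\subseteq[m]$, let $S[J]=\pi(\bigcup_{j\in J}S_j)$. Let $\phi_t(S)$ be the
average of $f(S[J])$ over all $J\subseteq[m]$ of size $t$, and define
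\[
\Phi(S)=\sum_{t=1}^m\frac{\lambda_t}{t}\,\phi_t(S),
\qquad\lambda_t=\Big(1+\frac1m\Big)^{t-1}.
\]
\end{deff}

A basis of $W\subseteq V$ in $\J$ projects to a basis of $\pi(W)$ in $\I$ of
the same size. So $\J$ is a $p$-system whenever $\I$ is. Since $f$ is monotone
and submodular, so is each function $S\mapsto f(S[J])$, and hence so is $\Phi$.
Also, $1\le\lambda_t\le\eul$, which gives
\begin{equation}\label{eq:phibound}
\Phi(S)\le\eul H_m\OPT\qquad\text{for all }S\in\J.
\end{equation}

\begin{algorithm}[t]
\caption{\bg$(f,\I)$: The BlockGreedy Algorithm}\label{alg:bg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} monotone $f:2^U\to\reals$, $\I$: $(1+\eps)$-system
\STATE $G\gets$ \threshold$(f,\I)$, $S\gets G\times\{1\}$
\LOOP
\FOR{$j\in[m]$}
\STATE $w_j\gets$ chain weights of $\Phi$ on $S$, ordered as
$S_1,\dots,S_{j-1},S_{j+1},\dots,S_m,S_j$
\STATE $h_j\gets$ the function $X\mapsto(1+\beta)\,w_j(X\cap S)+\Phi(X\mid S)$
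\STATE $X_j\gets$ \threshold$(h_j,\J)$
\ENDFOR
\IF{$\Phi(X_j)>(1+\eps)\Phi(S)$ for some $j$}
\STATE $S\gets X_j$
\ELSE
\STATE \textbf{return} $\pi(S)$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

In Alg.~\ref{alg:bg}, the elements within a block follow a fixed order of $U$.
Each $h_j$ is monotone and submodular with $h_j(\emptyset)=0$. When \bg stops,
no independent set can add much more to $S$ than the blocks of $S$ contribute.

\begin{lemma}\label{lem:stable}
Let $\I$ be a $(1+\eps)$-system, and let $S$ be the final labeled set of \bg.
For every $B\in\J$,
\[
\Phi(B\mid S)\le(1+\beta)\sum_{j=1}^m\Phi(S_j\mid S\setminus S_j)
+9m^2\eps\,\Phi(S).
\]
\end{lemma}
\begin{proof}
Let $w_j,h_j,X_j$ be as in the last iteration, and let $a_j=\Phi(X_j\mid S)$.
By \eqref{eq:chain}, submodularity and the stopping condition,
\[
w_j(X_j\cap S)+a_j\le\Phi(X_j\cap S)+\Phi(X_j\mid X_j\cap S)
=\Phi(X_j)\le(1+\eps)\Phi(S).
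\]
Hence $h_j(X_j)\le(1+\beta)(1+\eps)\Phi(S)-\beta a_j$.

Let $A=\bigcup_jX_j$, and let $u(e)=\Phi(e\mid S\cup A)$ for
$e\in B\setminus S$. Let $c_j$ equal $(1+\beta)w_j$ on $S$ and $u$ on
$B\setminus S$. Then $c_j(e)\le h_j(e\mid X_j-e)$. Indeed, equality holds on
$S$, the weight is zero on $A\setminus S$, and the remaining case follows from
submodularity. Put $\Gamma_j=\hat r(c_j)-(1+\beta)\Phi(S)$, which is
non-negative because $S\in\J$ and $w_j(S)=\Phi(S)$. By Lemma~\ref{lem:thresh}
and $(1+4\eps)(1+\eps)\le1+6\eps$,
\[
\Gamma_j+\beta a_j\le6(1+\beta)\eps\,\Phi(S)\le8\eps\,\Phi(S),
\qquad\text{so}\qquad\Gamma_j+a_j\le8m\eps\,\Phi(S).
\]
By monotonicity and submodularity,
$\Phi(B\mid S)\le\sum_ja_j+u(B\setminus S)$. Lemma~\ref{lem:fixed}, applied in
$\J$ to $B\setminus S$ and the weights $(1+\beta)w_j$, now gives
\begin{equation}\label{eq:almost}
\Phi(B\mid S)\le8m^2\eps\,\Phi(S)+(1+\beta)w_{\min}(S)
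+(1+\beta)m\eps\,w_{\max}(S).
\end{equation}

It remains to bound the last two terms. First,
$w_{\min}(S)\le\sum_jw_j(S_j)=\sum_j\Phi(S_j\mid S\setminus S_j)$. Second, the
order for $w_j$ arises from the order for $w_m$ by moving $S_j$ to the end. So
$w_j\le w_m$ on $S_j$ and $w_j\ge w_m$ elsewhere. The two vectors have the same
total, and therefore
\[
(w_j-w_m)^+(S)=w_m(S_j)-w_j(S_j)\le w_m(S_j).
\]
Thus $w_{\max}(S)\le w_m(S)+\sum_jw_m(S_j)=2\Phi(S)$. Since
$2(1+\beta)\le m$, the lemma follows from \eqref{eq:almost}.
\end{proof}

\begin{theorem}\label{thm:bg}
Let $m\ge4$, let $f$ be monotone and submodular, and let $\I$ be a $p$-system
with $p\le1+1/(9m^3H_m)$. Then \bg returns a set $C\in\I$ with
\[
f(C)\ge\Big(1-\frac1\eul-\frac3m\Big)\OPT,
\]
and makes $2^{O(m)}n\log n$ queries to $f$ and $\I$.
\end{theorem}
\begin{proof}
Let $S$ be the final labeled set and let $O$ be an optimal solution. Write
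$\phi_t=\phi_t(S)$ and $d_t=\OPT-\phi_t$, so that $d_0=\OPT$ and
$d_m=\OPT-f(C)$. A set $J$ of size $t$ contains a uniformly random label with
probability $t/m$, and $f(O\mid S[J])\ge\OPT-f(S[J])$. Hence
\[
\frac1m\sum_{i=1}^m\Phi(O\times\{i\}\mid S)\ge\frac1m\sum_{t=1}^m\lambda_td_t.
\]
The average of $\sum_{j\in J}\big(f(S[J])-f(S[J-j])\big)$ over sets $J$ of size
$t$ is $t(\phi_t-\phi_{t-1})$. As $\phi_t$ is non-decreasing in $t$,
\[
\sum_{j=1}^m\Phi(S_j\mid S\setminus S_j)
=\sum_{t=1}^m\lambda_t(d_{t-1}-d_t)\le\eul\,\OPT.
\]
Average Lemma~\ref{lem:stable} over the $m$ sets $B=O\times\{i\}$. By the last
two displays and \eqref{eq:phibound},
\[
\sum_{t=1}^m\lambda_t\Big(\Big(1+\frac1m\Big)d_t-d_{t-1}\Big)
\le\beta\eul\,\OPT+9m^2\eps\,\eul H_m\OPT=\frac{2\eul}m\OPT.
\]
The left side telescopes to $(1+1/m)^md_m-\OPT$. Since $(1+1/m)^{m+1}\ge\eul$
and $m\ge4$,
\[
d_m\le\frac1\eul\Big(1+\frac1m\Big)\Big(1+\frac{2\eul}m\Big)\OPT
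\le\Big(\frac1\eul+\frac3m\Big)\OPT.
\]

For the number of queries, apply Lemma~\ref{lem:thresh} to the initial set $G$,
with $c(e)=f(e\mid G)$ on $O\setminus G$. This gives $\OPT-f(G)\le2f(G)$, so
initially $\Phi(S)\ge f(G)\ge\OPT/3$. By \eqref{eq:phibound}, there are
$O(\eps^{-1}\log m)$ iterations. Each makes $m$ calls to \threshold. A call
makes $O(\frac{mn}\eps\log\frac{mn}\eps)$ independence queries and evaluations
of $\Phi$, and an evaluation takes at most $2^m$ queries to $f$.
\end{proof}

For $m=23$ the ratio exceeds $1/2$, and the hypothesis holds when
$p\le1+2\cdot10^{-6}$. In the other direction, a cardinality constraint is a
$p$-system for every $p\ge1$, and under it no constant ratio above $1-1/\eul$
is possible with polynomially many queries \citep{NW78,Vondrak13}. Taking the
largest admissible $m$ gives the following.

\begin{corollary}\label{cor:limit}
Let $\alpha(p)$ be the supremum of the ratios attainable with polynomially many
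queries for monotone submodular maximization over $p$-systems. As $p\to1^+$,
\[
1-\frac1\eul-O\left(\Big((p-1)\log\frac1{p-1}\Big)^{1/3}\right)
\le\alpha(p)\le1-\frac1\eul.
\]
\end{corollary}

If the sizes of bases differ additively, the optimal ratio can be approached
without passing to a limit of systems.

\begin{corollary}\label{cor:additive}
Fix an integer $\Delta\ge1$ and $\delta>0$. Suppose that for every
$W\subseteq U$, the sizes of any two bases of $W$ differ by at most $\Delta$.
Then a monotone submodular function can be maximized over $\I$ with ratio
$1-1/\eul-\delta$ in deterministic polynomial time.
\end{corollary}
\begin{proof}
Let $m=\max\{5,\lceil3/\delta\rceil\}$, $\alpha=1-1/\eul-3/m$ and
$q=\lceil\Delta/\eps\rceil$. We enumerate all independent sets $C$ with at most
$3q$ elements, and return the best set seen. So we may assume that an optimal
solution $O$ has more than $3q$ elements, and that $C$ consists of the first
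$3q$ elements of $O$ in a greedy order. Then $O\setminus C$ is contained in
\[
U'=\{e\notin C:f(e\mid C)\le f(C)/(3q)\}.
\]
Let $\I_C=\{X\subseteq U':X\cup C\in\I\}$. If $X$ is a basis of $W$ in $\I_C$,
then $X\cup C$ is a basis of $W\cup C$ in $\I$, so $\I_C$ also satisfies the
hypothesis. Let $\I'$ consist of the subsets of $U'$ from which at most $q$
elements can be deleted to leave a member of $\I_C$. Membership in $\I'$ can be
tested with $n^{O(q)}$ queries.

We claim that $\I'$ is a $(1+\eps)$-system. A set $W\in\I'$ has a single basis,
so let $X$ be a basis in $\I'$ of a set $W\notin\I'$. Let $X_0$ be a largest
subset of $X$ in $\I_C$. For every $e\in W\setminus X$ we have $X+e\notin\I'$,
which forces $|X|=|X_0|+q$ and $X_0+e\notin\I_C$. So $X_0$ is a basis of $W$ in
$\I_C$. Hence the bases of $W$ in $\I'$ have size at least $q$ and differ in
size by at most $\Delta\le\eps q$. This proves the claim.

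Run \bg on $f(\cdot\mid C)$ and $\I'$. It returns a set $X$ with
$f(X\mid C)\ge\alpha f(O\mid C)$. Delete at most $q$ elements of $X$ to obtain
$X_0\in\I_C$. Each deletion costs at most $f(C)/(3q)$, and $\alpha<2/3$, so
\[
f(C\cup X_0)\ge\tfrac23f(C)+\alpha f(O\mid C)\ge\alpha f(O).\qedhere
\]
\end{proof}

\section{The GreedyRounding Algorithm}\label{sec:gr}

In this section, $f$ is any non-negative submodular function, and we present
GreedyRounding (\gr, Alg.~\ref{alg:gr}), which rounds a given point $x\in\Pol$.
It does not need a decomposition of $x$ into independent sets. Fix an integer
$k\ge32$, and let
\[
\eta=1/k,\qquad m=k^3,\qquad\eps=k^{-8}.
\]
Throughout, $\I$ is a $p$-system with $p=1+\eps$. Recall that
$\Lambda=\max_{y\in\Pol}F(y)$, and let $\Lambda'=\Lambda\ln k$.

The starting point is the identity
\[
f(S)-F(x)=\Big\langle\int_0^1\nabla F\big(a\one_S+(1-a)x\big)\,da,\;
\one_S-x\Big\rangle.
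\]
The integrated gradient in this identity is the vector of marginal values at
$S$ of a submodular potential. So to round $x$, it is enough to find a set at
which this potential does not increase, to first order, in the direction of
$x$. Because we can only move in large steps, we smooth the potential by
widening the segment from $x$ to $\one_S$ into a strip.

\begin{deff}[Potential $\Psi$]
Let $\Omega=\{(a,b):a\ge\eta,\ b\ge\eta,\ 1-2\eta\le a+b\le1-\eta\}$. For
$S\subseteq U$, define
\[
\Psi(S)=\frac1\eta\iint_\Omega\frac{F(a\one_S+bx)-F(bx)}{a}\,da\,db.
\]
\end{deff}

Since $F$ is multilinear, for every $e\in U$,
\begin{equation}\label{eq:marg}
d_S(e):=\Psi(e\mid S-e)=\frac1\eta\iint_\Omega\partial_eF(a\one_S+bx)\,da\,db.
\end{equation}
This is non-increasing in $S$, so $\Psi$ is submodular; also
$\Psi(\emptyset)=0$. If $S\in\I$, then $a\one_S+bx\in\Pol$. For fixed $a$, the
section of $\Omega$ has length at most $\eta$. Hence
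\begin{equation}\label{eq:psibound}
\Psi(S)\le\int_\eta^1\frac\Lambda a\,da=\Lambda'\qquad\text{for all }S\in\I.
\end{equation}

\begin{algorithm}[t]
\caption{\gr$(f,\I,x)$: The GreedyRounding Algorithm}\label{alg:gr}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $f:2^U\to\reals$, $\I$: $(1+\eps)$-system, $x\in\Pol$
\STATE $S\gets\emptyset$; draw $N$ uniformly from $\{0,1,\dots,k^8-1\}$
\FOR{$i=1,\dots,N$}
\STATE $D\gets$ each $s\in S$, independently with probability $1/m$
\STATE $Y\gets$ each $e\notin S$, independently with probability $x_e/m$
\STATE $\tilde\nu\gets$ estimate of the chain weights $\nu$ of $\Psi$ on
$S\cup Y$, ordered as $S\setminus D,\,D,\,Y$
\STATE $S\gets$ \linear$(\tilde\nu,\I)$
\ENDFOR
\STATE draw $\sigma$ uniformly from $[1-2\eta,1-\eta]$;
$y\gets(\sigma-\eta)\one_S+\eta x$
\STATE $Z\gets$ each $e\in U$, independently with probability $y_e$
\STATE $\mu\gets$ chain weights of $f$ on $Z$, ordered as $Z\cap S,\,Z\setminus S$
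\STATE \textbf{return} $C\gets$ \linear$(\mu,\I)$
\end{algorithmic}
\end{algorithm}

In Alg.~\ref{alg:gr}, the elements within each group follow a fixed order of
$U$. The weights $\nu$ are estimated by sampling. The area of $\Omega$ is at
most $\eta$, so by \eqref{eq:marg} each weight is a known factor in $[0,1]$
times the expected marginal value of $f$ at a random set that is easy to draw.
All values of $f$ lie in $[0,n\,\OPT]$, by submodularity and non-negativity.
Averaging $n^4/\eps^2$ samples therefore gives each weight an expected absolute
error of at most $\eps\,\OPT/n$. So, conditioned on $S$, $D$ and $Y$,
\begin{equation}\label{eq:est}
\E\|\tilde\nu-\nu\|_1\le\eps\Lambda'.
\end{equation}

Let $\gap(S)=\langle d_S,x-\one_S\rangle$. We first show that a set with a
small gap yields a good point $y$.

\begin{lemma}\label{lem:identity}
For every $S\subseteq U$, if $\sigma$ is uniform on $[1-2\eta,1-\eta]$, then
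\[
\E F\big((\sigma-\eta)\one_S+\eta x\big)\ge(1-4\eta)F(x)-\gap(S).
\]
\end{lemma}
\begin{proof}
Substituting $b=\sigma-a$ in \eqref{eq:marg},
\begin{align*}
-\gap(S)&=\E\int_\eta^{\sigma-\eta}\frac{d}{da}F\big(a\one_S+(\sigma-a)x\big)\,da\\
&=\E F\big((\sigma-\eta)\one_S+\eta x\big)-\E F\big(\eta\one_S+(\sigma-\eta)x\big).
\end{align*}
To bound the last term, let $t=\eta/\sigma$, and put
\[
x'=(1-t)x+t(x\vee\one_S),\qquad x''=(1-t)x'+t(x'\wedge\one_S),
\]
where $\vee,\wedge$ are the coordinatewise maximum and minimum. Then
$x''=(1-t)x+t\one_S$, so $\sigma x''=\eta\one_S+(\sigma-\eta)x$. Three
applications of \eqref{eq:move} give
\[
F(\sigma x'')\ge\sigma(1-t)^2F(x)\ge(\sigma-2\eta)F(x)\ge(1-4\eta)F(x).\qedhere
\]
\end{proof}

Next, we show that a large gap makes the potential increase.

\begin{lemma}\label{lem:progress}
Let one iteration of \gr take $S\in\I$ to $S'$. Then
\[
\gap(S)\le2m^2\,\E\big[\Psi(S')-\Psi(S)\big]+8m^2\eps\Lambda'+8\eta\Lambda.
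\]
\end{lemma}
\begin{proof}
Generate $D$ as follows. Give the elements of $S$ independent uniform labels in
$[m]$, let $D_j$ be the set with label $j$, and let $D=D_j$ for a uniformly
random $j$. Let $\nu_j$ be the chain weights of $\Psi$ for the order
$S\setminus D_j,\,D_j,\,Y$. For $s\in D_j$, let $v(s)=\nu_j(s)$. For
$e\notin S$, let $u(e)=\Psi(e\mid S\cup Y_{<e})$, where $Y_{<e}$ is the part of
$Y$ preceding $e$; thus every $\nu_j$ equals $u$ on $Y$. Define
\[
g=\E\Big[\sum_{e\notin S}x_eu(e)-\sum_{s\in S}(1-x_s)v(s)\Big].
\]
The lemma follows by combining three inequalities:
\begin{itemize}
\item[(i)] $\gap(S)\le g+8\eta\Lambda$;
\item[(ii)] $g\le2m^2\,\E[\hat r(\nu)-\Psi(S)]+2m^2\eps\Lambda'$;
\item[(iii)] $\E\,\hat r(\nu)\le\E\,\Psi(S')+3\eps\Lambda'$.
\end{itemize}

\textbf{(i)}: By submodularity, $u(e)\ge d_{S\cup Y}(e)$, and
$v(s)\le d_{S\setminus D_j}(s)$ for $s\in D_j$. Given the label $j$ of $s$,
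each other element of $S$ lies in $D_j$ independently with probability $1/m$.
The derivatives of $F$ are multilinear and non-increasing, and $a\le1$ on
$\Omega$. So \eqref{eq:marg} gives
\begin{align*}
\E\,u(e)&\ge\frac1\eta\iint_\Omega
\partial_eF\big(a\one_S+(b+\tfrac1m)x\big)\,da\,db,\\
\E\,v(s)&\le\frac1\eta\iint_\Omega
\partial_sF\big((a-\tfrac1m)\one_S+bx\big)\,da\,db.
\end{align*}
Compare these bounds with
$\gap(S)=\sum_{e\notin S}x_ed_S(e)-\sum_{s\in S}(1-x_s)d_S(s)$. Each resulting
difference of derivatives is non-negative. So, in an upper bound on
$\gap(S)-g$, we may extend the first sum to all of $U$ and replace $1-x_s$ by
$1$. With $Q(a,b)=F(a\one_S+bx)$, this gives
\[
\gap(S)-g\le\frac1\eta\iint_\Omega\Big[
\partial_bQ(a,b)-\partial_bQ(a,b+\tfrac1m)
+\partial_aQ(a-\tfrac1m,b)-\partial_aQ(a,b)\Big]\,da\,db.
\]
On the triangle $a,b\ge0$, $a+b\le1$, the function $Q$ takes values in
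$[0,\Lambda]$ and is concave in each variable. Hence
$|\partial_aQ|,|\partial_bQ|\le2\Lambda/\eta$ wherever $a,b\ge\eta/2$ and
$a+b\le1-\eta/2$. As $1/m\le\eta/2$, this covers all points that occur here.
For fixed $b$, the section of $\Omega$ is empty or an interval $[a_0,a_1]$, and
\[
\int_{a_0}^{a_1}\big[\partial_aQ(a-\tfrac1m,b)-\partial_aQ(a,b)\big]\,da
=\int_{a_0-1/m}^{a_0}\partial_aQ\,da-\int_{a_1-1/m}^{a_1}\partial_aQ\,da
\le\frac{4\Lambda}{m\eta}.
\]
The terms with $\partial_bQ$ are bounded in the same way for fixed $a$.
Therefore $\gap(S)-g\le8\Lambda/(m\eta^2)=8\eta\Lambda$.

\textbf{(ii)}: Condition on the labels, and apply Lemma~\ref{lem:sample} with
$\rho=1/m$ and $w_j=\nu_j^+$ on $S$; then $\hat r(c_j)=\hat r(\nu_j)$. We have
$w_{\min}\le v^+$. Also, $w_j(S)$ is the $\nu_j$-weight of a subset of $S$, so
it is at most $\Lambda'$ by \eqref{eq:chain} and \eqref{eq:psibound}. Thus
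$w_{\max}(S)\le m\Lambda'$. The terms $\hat r(\nu_j)-\nu_j^+(S)$ are
non-negative and $m+p\le2m$, so
\[
2m\sum_j\E\big[\hat r(\nu_j)-\nu_j^+(S)\big]\ge
\E\Big[\sum_{e\notin S}x_eu(e)-\sum_{s\in S}(1-x_s)v^+(s)\Big]-2m^2\eps\Lambda'.
\]
Moreover, $2m\sum_j\nu_j^-(S)\ge\sum_{s\in S}(1-x_s)v^-(s)$. Add the
expectation of this inequality to the last display, and use
$\nu_j^+(S)-\nu_j^-(S)=\Psi(S)$. Since $\nu$ is a uniformly random one of the
$\nu_j$, we obtain (ii).

\textbf{(iii)}: By \eqref{eq:chain} and \eqref{eq:linear},
\[
\Psi(S')\ge\nu(S')\ge\hat r(\tilde\nu)/p-\|\tilde\nu-\nu\|_1
\ge\hat r(\nu)/p-2\|\tilde\nu-\nu\|_1.
\]
If $X$ is the output of \linear on the exact weights $\nu$, then
$\hat r(\nu)/p\le\nu(X)\le\Psi(X)\le\Lambda'$. Hence
$\hat r(\nu)\le\hat r(\nu)/p+\eps\Lambda'$, and (iii) follows from
\eqref{eq:est}.
\end{proof}

The point $y$ is close to $\one_S$, but its small multiple of $x$ may carry
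much of its value. The last call to \linear preserves that value.

\begin{lemma}\label{lem:final}
Conditioned on $\sigma$ and on the final set $S$, the output of \gr satisfies
$\E f(C)\ge F(y)-2\eta\Lambda$.
\end{lemma}
\begin{proof}
Condition also on $Z\cap S$, and let $x'\in\Pol$ be obtained from $x$ by
setting the coordinates in $S$ to zero. Apply Lemma~\ref{lem:sample} to the
independent set $Z\cap S$ with the single weight vector $\mu^+$, the point
$x'$, and $\rho=\eta$. The sampled set is $Z\setminus S$. Take $u(e)$ to be the
marginal value of $e$ with respect to $Z\cap S$ and the sampled elements
preceding $e$. Then $\eta\sum_ex'_e\,\E u^+(e)=\E\,\mu^+(Z\setminus S)$. After
multiplication by $\eta$, the lemma reads
\[
(1+p\eta)\,\E\big[\hat r(\mu)-\mu^+(Z\cap S)\big]\ge
\E\,\mu^+(Z\setminus S)-p\eta\,\mu^+(Z\cap S).
\]
Averaging over $Z\cap S$, we get
$(1+p\eta)\,\E\,\hat r(\mu)\ge\E\,\mu^+(Z)\ge F(y)-f(\emptyset)$. By
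\eqref{eq:chain} and \eqref{eq:linear},
$f(C)\ge f(\emptyset)+\hat r(\mu)/p$. Since $f(\emptyset)\ge0$ and
$p(1+p\eta)\le1+2\eta$, it follows that $\E f(C)\ge F(y)/(1+2\eta)$. Finally,
$F(y)\le\Lambda$.
\end{proof}

\begin{theorem}\label{thm:gr}
Let $k\ge32$, let $f:2^U\to\reals$ be submodular, and let $\I$ be a $p$-system
with $p\le1+k^{-8}$. Then
\[
\OPT\ge\Big(1-\frac{16}k\Big)\max_{y\in\Pol}F(y).
\]
For every $x\in\Pol$, \gr runs in time polynomial in $n$ and $k$, and returns a
set $C\in\I$ with
\[
\E f(C)\ge F(x)-\frac{32}k\,\OPT.
\]
\end{theorem}
\begin{proof}
Let $S^0=\emptyset,S^1,\dots,S^{k^8}$ be the sets produced by $k^8$ iterations.
The index $N$ is uniform and independent of them. By telescoping and
\eqref{eq:psibound},
\[
\E\big[\Psi(S^{N+1})-\Psi(S^N)\big]=\eps\,\E\,\Psi(S^{k^8})\le\eps\Lambda'.
\]
Lemma~\ref{lem:progress} then gives
\[
\E\gap(S^N)\le10m^2\eps\Lambda'+8\eta\Lambda
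=\Big(\frac{10\ln k}k+8\Big)\eta\Lambda\le10\eta\Lambda.
\]
By Lemmas~\ref{lem:identity} and~\ref{lem:final}, and since $F(x)\le\Lambda$,
we obtain $\E f(C)\ge F(x)-16\eta\Lambda$. Choosing $x$ with $F(x)=\Lambda$
proves the first statement. In particular $\Lambda\le2\,\OPT$, which proves the
second.
\end{proof}

By Theorem~\ref{thm:gr}, any ratio for the multilinear relaxation over $\Pol$
carries over to $\I$ with an additive loss of $32/k$. Linear functions can be
optimized over $\Pol$ within a factor $p$ by \linear, and this is enough for
the measured continuous greedy algorithm of \citet{FNS11}. The calculation is
in Appendix~\ref{apx}.

\begin{corollary}\label{cor:nonmono}
Under the hypotheses of Theorem~\ref{thm:gr}, a randomized algorithm running in
time polynomial in $n$ and $k$ maximizes $f$ over $\I$ with expected ratio
$1/\eul-34/k$.
\end{corollary}

Ratios above $1/\eul$ are known for the continuous problem \citep{BF24b,AD26}.
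We have not checked that those algorithms tolerate approximate linear
optimization; Theorem~\ref{thm:gr} applies to any that does.

\appendix
\section{Appendix}\label{apx}

\begin{proof}[Proof of Lemma~\ref{lem:thresh}]
We have $c(e)\le h(\{e\})\le M$ for every $e$, so the claim is trivial if
$M=0$. Assume $M>0$. For $e\in X$, let $\gamma(e)$ be its marginal value when
it was added. Then $h(X)=\gamma(X)$. Also $h(X)\ge M$, because the first pass
adds an element.

Let $\theta_0=\eps M/((1-\eps)|V|)$, and let $\theta_0\le\theta<M$. Some pass
uses a threshold $\tau$ with $(1-\eps)\theta<\tau\le\theta$; let $X_\tau$ be
the solution after that pass. Suppose $c(e)>\theta$ and $e\notin X_\tau$. At
its turn in that pass, $e$ had marginal value at least
$h(e\mid X-e)\ge c(e)>\tau$, so it was blocked. By \eqref{eq:block},
\[
r(\{c>\theta\})\le(1+\eps)|X_\tau|
\le(1+\eps)\,\big|\{e\in X:\gamma(e)>(1-\eps)\theta\}\big|.
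\]
For $\theta\ge M$ the set $\{c>\theta\}$ is empty, and for $\theta<\theta_0$
its rank is at most $|V|$. Integrating over $\theta$,
\[
\hat r(c)\le\frac{\eps M}{1-\eps}+\frac{1+\eps}{1-\eps}\,h(X)
\le\frac{1+2\eps}{1-\eps}\,h(X)\le(1+4\eps)\,h(X),
\]
where the last step uses $\eps\le1/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonmono}]
We follow \citet{FNS11}, with \linear in place of exact linear optimization.
Let $\tau=1/(3kn^3)$ and $y^0=0$. For $i=0,\dots,1/\tau-1$, estimate the
weights $c(e)=(1-y^i_e)\,\partial_eF(y^i)$ by sampling, with expected $\ell_1$
error at most $\tau\,\OPT$. Let $B_i$ be the output of \linear on the
estimates, and increase each coordinate $e\in B_i$ of $y^i$ by $\tau(1-y^i_e)$
to obtain $y^{i+1}$. The final point $x=y^{1/\tau}$ is at most
$\tau\sum_i\one_{B_i}$, so it lies in $\Pol$.

Let $O$ be an optimal solution. By induction,
$\|y^i\|_\infty\le1-(1-\tau)^i$, so \eqref{eq:move} gives
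$F(y^i\vee\one_O)\ge(1-\tau)^i\OPT$. By concavity along non-negative
directions,
\[
\hat r(c)\ge c(O)\ge F(y^i\vee\one_O)-F(y^i)\ge(1-\tau)^i\OPT-F(y^i).
\]
By \eqref{eq:linear}, conditioned on $y^i$ we have
$\E\,c(B_i)\ge\hat r(c)/p-2\tau\,\OPT$. The second derivatives of $F$ are at
most $2n\,\OPT$ in absolute value, so
$F(y^{i+1})\ge F(y^i)+\tau c(B_i)-\tau^2n^3\OPT$. Therefore
\[
\E F(y^{i+1})\ge(1-\tau)\,\E F(y^i)+\frac{\tau(1-\tau)^i}p\,\OPT-3\tau^2n^3\OPT.
\]
By induction on $i$,
\[
\E F(x)\ge\Big(\frac{(1-\tau)^{1/\tau-1}}p-3\tau n^3\Big)\OPT
\ge\Big(\frac1{\eul p}-\frac1k\Big)\OPT\ge\Big(\frac1\eul-\frac2k\Big)\OPT.
\]
Rounding $x$ by Theorem~\ref{thm:gr} completes the proof.
\end{proof}

\end{document}
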